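# SHARP EFFICIENCY BOUNDS BETWEEN THE TWO HODGES–LEHMANN ESTIMATES FOR SHIFT UNDER LOG-CONCAVITY

Claude

*Autonomous unpublished manuscript*

**0. Introduction.** Consider independent samples $X_1,\dots,X_m$ and $Y_1,\dots,Y_n$ with

$$P(X_i\le x)=F(x-\zeta),\qquad P(Y_j\le x)=G(x-\zeta-\Delta),\tag{0.1}$$

where $F$ and $G$ have densities $f$ and $g$, and $m/(m+n)\to\lambda\in(0,1)$. The Wilcoxon statistics lead to two estimates of $\Delta$, due to Lehmann [10] and to Hodges and Lehmann [8] respectively:

$$\Delta^*=\operatorname{med}_{i\le j}\frac{Y_i+Y_j}{2}-\operatorname{med}_{i\le j}\frac{X_i+X_j}{2},\qquad \Delta^{**}=\operatorname{med}_{i,j}(Y_j-X_i).\tag{0.2}$$

Write $\operatorname{ARE}(\Delta^*,\Delta^{**})$ for the asymptotic variance of $\Delta^{**}$ divided by that of $\Delta^*$. It equals 1 if $F=G$ and $F$ is symmetric. Høyland [9] compared the estimates when one of these assumptions is dropped. We keep his names for the two cases.

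Model II: $F=G$, not necessarily symmetric.

Model III: $F$ and $G$ symmetric about zero, not necessarily equal.

He showed that in Model II the efficiency is at most 1 and can be 0, and that in Model III either estimate can be the better one. His example of zero efficiency has a gap in its support. This leaves open how much a wrong choice can cost when the distributions have an ordinary shape.

We answer this question exactly for log-concave (strongly unimodal) densities. These include the normal, logistic, rectangular and double exponential densities, and the gamma and Weibull densities with shape parameter at least 1. Let $\kappa=.18668\ldots$ be the root in $(0,1)$ of

$$\kappa(1-\log\kappa)=\tfrac12.\tag{0.3}$$

For all log-concave $f$ and $g$ and every $\lambda$, we prove that

$$.3696\ldots=\frac{(1-2\kappa)^2}{3(8\kappa-4\kappa^2-1)}\le \operatorname{ARE}(\Delta^*,\Delta^{**})\le1\qquad\text{in Model II},\tag{0.4}$$

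$$\tfrac34<\operatorname{ARE}(\Delta^*,\Delta^{**})<3\qquad\text{in Model III}.\tag{0.5}$$

The upper bound in (0.4) is Høyland's. None of the constants can be improved. The extreme cases turn out to be three of the examples in [9]: the exponential, the double exponential and the rectangular distribution. The value reported there for the exponential lies below the bound (0.4) because of an error in one integral, which we correct in Section 2.4. If the densities are only assumed unimodal, no positive lower bound exists in either model, and no finite upper bound exists in Model III.

Earlier bounds mostly concern other pairs of estimates. The efficiency of the Wilcoxon procedures relative to the classical ones is at least .864 [7]. The inequalities of Białobrzeski and Nayar [1] amount to upper bounds for the same quantity, namely 3 for log-concave and $3/2$ for symmetric log-concave densities. Bickel [2] and Bickel and Lehmann [3] compare rank estimates, trimmed means and the mean, and Loh [11] bounds efficiencies over classes defined by tail orderings. Ramachandramurty [12] studies rank estimates in the Behrens–Fisher situation $G(x)=F(x/c)$, and Fried and Dehling [5] compare tests based on (0.2) by simulation.

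The constants in (0.5) are familiar from the comparison of the Wilcoxon and sign tests, to which the problem reduces as $c\to\infty$. What has to be shown is that they hold for every pair $(F,G)$, although the efficiency need not be monotone even in $c\ge1$.

The main step toward (0.4) is a sharp lower bound for $f*f$ at its median, in terms of $\int f^2$. The closest result known to us is the inequality $\sup f*f\ge e^{-1}\sup f$ of Fu and Li [6]. Since a log-concave density at its median is at least half its maximum, their inequality gives such a bound with constant $1/(2e)=.183\ldots$. We show that the best constant is $1-2\kappa=.626\ldots$.

Section 1 collects the tools. Sections 2 and 3 treat the two models, and Section 4 contains the unimodal counterexamples.

**1. General remarks.**

1.1. *Notation and two lemmas.* Let $\mathfrak L$ be the class of distributions with log-concave densities. In Sections 1 to 3, $X$ and $X'$ denote independent variables with distribution $F$, and $U=F(X)$, $U'=F(X')$. The *pseudomedian* of $F$ is the median of $(X+X')/2$. We write $z_+=\max(z,0)$.

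The first lemma is standard; for (i) see Bobkov [4].

LEMMA 1.1. *Let $F\in\mathfrak L$ and $h(u)=f(F^{-1}(u))$, $0<u<1$. Then*

(i) *$h$ is positive and concave, and $\int_0^1h=\int f^2$;*

(ii) *$h(u)/u$ is nonincreasing, $h(u)/(1-u)$ is nondecreasing, and the functions $F$ and $1-F$ are log-concave;*

(iii) *there are constants $b_0,b_1\ge0$ and a measure $\nu\ge0$ on $(0,1)$ such that*

$$h(u)=b_0(1-u)+b_1u+\int[\min(u,a)-ua]\,\nu(da).\tag{1.1}$$

PROOF. The right derivative of $h$ at $F(x)$ is the right derivative of $\log f$ at $x$. This gives the concavity, and the rest of (i) is immediate. The monotonicity in (ii) holds for every positive concave function. It implies the log-concavity because $(\log F)'=h(F)/F$ and $(\log(1-F))'=-h(F)/(1-F)$ inside the support. Part (iii) is the usual representation of a concave function, with $b_0=h(0+)$, $b_1=h(1-)$ and $\nu=-h''$. q.e.d.

LEMMA 1.2. *Let $F\in\mathfrak L$ have pseudomedian zero. Then*

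(i) *$F(x)F(-x)$ and $[1-F(x)][1-F(-x)]$ are nonincreasing for $x\ge0$;*

(ii) *$\kappa\le F(0)^2<1$.*

PROOF. The functions in (i) are even and log-concave, which proves (i).

If $X+X'\le0$, log-concavity gives $UU'\le F((X+X')/2)^2\le F(0)^2$. With $z=F(0)^2$ we therefore have

$$\tfrac12\le P(UU'\le z)=z(1-\log z).$$

The right side increases with $z$, so $z\ge\kappa$. Finally $F(0)<1$, since $P(X+X'>0)=\frac12$. q.e.d.

1.2. *Results needed from* [9]. A log-concave density is bounded and has at most two discontinuities, so the regularity conditions of [9] hold.

In Model II, translate $F$ to have pseudomedian zero, and put

$$B=\int f(x)f(-x)\,dx,\qquad V=\int F^2(-x)f(x)\,dx-\tfrac14.\tag{1.2}$$

Thus $B$ is the density of $X+X'$ at its median. By Lemma 2.1 and Theorem 3.2 of [9], $12V\ge1$ and

$$\operatorname{ARE}(\Delta^*,\Delta^{**})=\frac{B^2}{12V\,(\int f^2)^2}\le1,\tag{1.3}$$

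with equality if and only if $F$ is symmetric.

In Model III put

$$\tau^2(G,F)=\frac{\int(G-\frac12)^2f\,dx}{(\int fg\,dx)^2},\qquad\text{so that}\qquad\tau^2(F,F)=\frac1{12(\int f^2)^2}.\tag{1.4}$$

Theorems 4.1 and 4.2 of [9] give

$$\operatorname{ARE}(\Delta^*,\Delta^{**})=\frac{(1-\lambda)\tau^2(G,F)+\lambda\tau^2(F,G)}{(1-\lambda)\tau^2(F,F)+\lambda\tau^2(G,G)}.\tag{1.5}$$

If $G(x)=F(x/c)$, where $F$ has finite variance and $f$ is continuous at zero, then Theorems 4.3 and 4.4 of [9] give, for every $\lambda$,

$$\lim_{c\to\infty}\operatorname{ARE}(\Delta^*,\Delta^{**})=3\Big(\int f^2\Big)^2\Big/f^2(0).\tag{1.6}$$

**2. The cost of asymmetry. Model II.** We shall show that the exponential distribution both minimizes $B/\int f^2$ and maximizes $V$.

2.1. *The exponential distribution.* Let $\mu=-\log\kappa$. By (0.3), $(1+\mu)e^{-\mu}=\frac12$, so $\mu$ is the median of the sum of two independent standard exponential variables. Hence

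$$F_0(x)=1-e^{-x-\mu/2},\qquad x\ge-\mu/2,$$

has pseudomedian zero. It satisfies

$$[1-F_0(x)][1-F_0(-x)]=\kappa,\qquad |x|\le\mu/2.\tag{2.1}$$

Since $\mu\kappa=\frac12-\kappa$, we have $\int f_0^2=\frac12$ and

$$B_0=\mu\kappa=\tfrac12-\kappa,\qquad V_0+\tfrac14=\int_0^\mu(1-\kappa e^z)^2e^{-z}\,dz=1-2\mu\kappa-\kappa^2=2\kappa-\kappa^2.\tag{2.2}$$

2.2. *Lower bound for $B$.*

LEMMA 2.1. *Let $F\in\mathfrak L$ have pseudomedian zero, and let $M(a)=P(U\le a,\ X+X'\le0)$. Then*

$$M(a)-a/2>(\tfrac12-\kappa)\,a(1-a),\qquad0<a<1.\tag{2.3}$$

PROOF. If $\tilde M$ is the corresponding function for $-X$, then $\tilde M(1-a)-(1-a)/2=M(a)-a/2$. It is therefore enough to consider $a\le\frac12$.

Put $r(u)=F(-F^{-1}(u))$, so that $M(a)=\int_0^ar$. We have $r(u)>u$ exactly when $u<F(0)$. Define

$$\rho(u)=(r(u)-u)_+,\qquad\rho_0(u)=\Big(1-\frac\kappa{1-u}-u\Big)_+.$$

By (2.1), $\rho_0$ is the function $\rho$ belonging to $F_0$. Both functions have integral $\frac14$, because $\int_0^1\rho=P(X<X',\ X+X'\le0)$.

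Suppose that $\rho(u)<\rho_0(u)$ and $u'>u$. We claim that $\rho(u')\le\rho_0(u')$. This is clear if $u'\ge F(0)$. Otherwise $u<u'<F(0)$, and the assumption gives $(1-u)(1-r(u))>\kappa$. By Lemma 1.2(i) this product is nondecreasing on $(0,F(0))$. Hence $r(u')<1-\kappa/(1-u')$, which proves the claim.

Thus $\rho-\rho_0$ is first nonnegative and then nonpositive, and its integral is zero. It follows that $\int_0^a\rho\ge\int_0^a\rho_0$. Now $r(u)\ge\rho(u)+u\,1\{u<F(0)\}$ and $\rho_0(u)\ge1-\kappa/(1-u)-u$. Therefore

$$M(a)\ge a+\kappa\log(1-a)-\tfrac12\big(a^2-F(0)^2\big)_+.\tag{2.4}$$

For $0<a\le\frac12$ we have $\log(1-a)>-a-a^2$. By Lemma 1.2(ii) we also have $F(0)^2\ge\kappa\ge4\kappa a^2$. Since $4\kappa<1$, (2.4) gives

$$M(a)>a-\kappa a-\kappa a^2-\tfrac12(1-4\kappa)a^2=a/2+(\tfrac12-\kappa)a(1-a).$$

q.e.d.

THEOREM 2.1. *If $F\in\mathfrak L$ has pseudomedian zero, then*

$$\int f(x)f(-x)\,dx\ge(1-2\kappa)\int f^2(x)\,dx.\tag{2.5}$$

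*Equality holds if and only if $X$ or $-X$ has an exponential distribution, up to translation.*

PROOF. Let $W=F(-X)$. Then $B=Ef(-X)=E[h(W)\,1\{0<W<1\}]$. We compare this with $\int_0^1h=\int f^2$ term by term in (1.1).

We have $EW=\frac12$ and $P(W>w)=r(w)$ for $0<w<1$. Hence $E\min(W,a)=M(a)$, and Lemma 2.1 states that

$$E[\min(W,a)-Wa]>(\tfrac12-\kappa)a(1-a)=(1-2\kappa)\int_0^1[\min(u,a)-ua]\,du.\tag{2.6}$$

The integrand on the left vanishes when $W$ is 0 or 1. Divide (2.6) by $a$ and let $a\to0$; then divide it instead by $1-a$ and let $a\to1$. By bounded convergence,

$$E[(1-W)1\{W>0\}]\ge\tfrac12(1-2\kappa),\qquad E[W\,1\{W<1\}]\ge\tfrac12(1-2\kappa).\tag{2.7}$$

Integrating (2.6) with respect to $\nu$, and adding $b_0$ and $b_1$ times the two inequalities (2.7), we obtain (2.5).

Suppose that equality holds. As (2.6) is strict, $\nu=0$. If $b_0$ and $b_1$ were both positive, the support of $F$ would be a bounded interval $[x_0,x_1]$, and equality in (2.7) would give $P(W=0)=P(W=1)=\kappa$. This is impossible, because $P(W=0)>0$ requires $x_0+x_1>0$, while $P(W=1)>0$ requires $x_0+x_1<0$. So $h$ is a multiple of $1-u$ or of $u$, and these are the two exponential cases. The converse follows from (2.2). q.e.d.

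2.3. *Upper bound for $V$.* Let $F\in\mathfrak L$ have pseudomedian zero. By Lemma 1.2(ii), zero is interior to the support. As $x$ runs through the range of $|X|$, the quantity $t=F(x)-F(-x)$ therefore increases continuously and strictly from 0 to 1. We describe the asymmetry of $F$ by the function

$$s(t)=F(x)+F(-x)-1,\qquad s(1)=0.$$

The functions

$$u(t)=F(-x)=\tfrac12(1+s-t),\qquad v(t)=F(x)=\tfrac12(1+s+t)$$

take values in $[0,1]$ and are monotone in opposite directions. Hence $s$ is Lipschitz and $|s(t)|\le1-t$. Lemma 1.2(i) says that

$$(1+s)^2-t^2\quad\text{and}\quad(1-s)^2-t^2\quad\text{are nonincreasing in }t.\tag{2.8}$$

By (2.1), the function belonging to $F_0$ is

$$s_0(t)=1-(t^2+4\kappa)^{1/2}\quad(t\le1-\kappa),\qquad s_0(t)=t-1\quad(t\ge1-\kappa).$$

LEMMA 2.2. *With this notation,*

(i) *$\int_0^1s=0$ and $V=\frac1{12}+\frac12\int_0^1s^2$;*

(ii) *$(s_0-s)_+$ and $(s_0+s)_+$ are nonincreasing.*

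PROOF. (i) Separating positive and negative values of $X$ gives $EF^j(-X)=\int_0^1(u^jv'-v^ju')\,dt$. For $j=1$ and $j=2$, integration by parts yields

$$EF(-X)=\tfrac12\int_0^1(1+s-ts')\,dt=\tfrac12+\int_0^1s,$$

$$EF^2(-X)=\tfrac14\int_0^1\big[(1+s)^2+t^2-2t(1+s)s'\big]\,dt=\tfrac12\int_0^1(1+s)^2-\tfrac16.$$

Since $EF(-X)=\frac12$, both assertions follow.

(ii) Let $t<t'$ and $s(t')<s_0(t')$. Since $s(t')\ge t'-1$, we must have $t'<1-\kappa$. The number $C=(1-s(t'))^2-t'^2$ then exceeds $4\kappa$. By (2.8), $1-s(t)\ge(t^2+C)^{1/2}$. Hence

$$s_0(t)-s(t)\ge(t^2+C)^{1/2}-(t^2+4\kappa)^{1/2}\ge(t'^2+C)^{1/2}-(t'^2+4\kappa)^{1/2}=s_0(t')-s(t').$$

The same argument applies to $-s$. q.e.d.

THEOREM 2.2. *If $F\in\mathfrak L$ has pseudomedian zero, then*

$$\int F^2(-x)f(x)\,dx\le2\kappa-\kappa^2=.3385\ldots,\tag{2.9}$$

*with equality for $F_0$.*

PROOF. Put $d_1=s_0-s$ and $d_2=s_0+s$. By (2.2) and Lemma 2.2(i), we must show that $\int d_1d_2=\int(s_0^2-s^2)\ge0$, and we know that $\int d_1=\int d_2=0$.

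By Lemma 2.2(ii), the set where $d_i>0$ is an interval $[0,t_i)$, possibly empty. We may assume $t_1\le t_2$, since $d_1$ and $d_2$ play symmetric roles. Let $c=(d_2(t_1))_+$. On $[0,t_1)$ we have $d_1>0$ and $d_2\ge c$. On $[t_1,1]$ we have $d_1\le0$ and $d_2\le c$. Therefore

$$\int_0^1 d_1d_2=\int_0^1 d_1(d_2-c)\ge0.$$

q.e.d.

2.4. *Lower bound for* $\operatorname{ARE}(\Delta^*,\Delta^{**})$.

THEOREM 2.3. *Assume Model* II *with $F\in\mathfrak L$. Then for every $\lambda\in(0,1)$,*

$$\operatorname{ARE}(\Delta^*,\Delta^{**})\ge\frac{(1-2\kappa)^2}{3(8\kappa-4\kappa^2-1)}=.3696\ldots.$$

*Equality holds if and only if $F$ is exponential, up to translation and reflection.*

PROOF. Insert (2.5) and (2.9) in (1.3). Equality requires equality in (2.5), and the exponential distributions give equality in both. q.e.d.

Section 3.3 of [9] gives the value .408 for the integral (2.9) at the exponential distribution. This number agrees with $2\kappa+\kappa^2$, whereas (2.2) shows that the integral is $2\kappa-\kappa^2$. After correction, $\Delta^{**}$ is about 2.7 times as efficient as $\Delta^*$ in that example, not five times. The efficiency of $\Delta^*$ relative to $\bar Y-\bar X$ becomes 1.109 instead of .62.

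Theorem 2.2 also limits the error made when the signed rank test is used as a test for the pseudomedian of a skew distribution. Let $\Phi$ be the standard normal distribution function.

COROLLARY 2.1. *Apply the two-sided one-sample Wilcoxon test of nominal level $\alpha$ to a sample from $F\in\mathfrak L$ with pseudomedian zero. The limiting probability of rejection lies between $\alpha$ and*

$$2\Phi\big(\Phi^{-1}(\alpha/2)/(12V_0)^{1/2}\big),\qquad12V_0=1.0621\ldots,$$

*and both values are attained. For $\alpha=.05$ the upper value is $.0572$, to four decimals.*

PROOF. By Section 2.3 of [9], the Wilcoxon statistic, standardized as under symmetry, is asymptotically normal with mean zero and variance $12V$. We have $1\le12V\le12V_0$, with equality on the left for symmetric $F$ and on the right for $F_0$. q.e.d.

**3. The cost of $F\ne G$. Model III.** By (1.5) it is enough to compare $\tau^2(G,F)$ with $\tau^2(F,F)$. In Sections 3.1 and 3.2 we assume that

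(S) $F\in\mathfrak L$ is symmetric about zero, and $g$ is a bounded even density which is nonincreasing on $(0,\infty)$.

3.1. *Reduction to the unit interval.* A common change of scale does not affect $\tau^2(G,F)/\tau^2(F,F)$. We may therefore take

$$\int f^2=\tfrac14,\qquad\text{that is,}\qquad\tau^2(F,F)=\tfrac43.\tag{3.1}$$

Let $Q$ be the quantile function of $|X|$, and now let $h(u)=2f(Q(u))=1/Q'(u)$. Lemma 1.1 applies to $|X|$. Thus $h$ is concave and nonincreasing, and $\int_0^1h=\frac12$. Concavity gives $h(\frac12)\ge\int_0^1 h=\frac12$, and consequently

$$h(u)\ge\min(\tfrac12,\,1-u).\tag{3.2}$$

Define

$$k(u)=\frac{g(Q(u))}{\int fg},\qquad\varphi(u)=\frac{G(Q(u))-\frac12}{\int fg}=\int_0^u\frac{k}{h}.$$

Then

$$\tau^2(G,F)=\int_0^1\varphi^2.\tag{3.3}$$

The function $k$ is a nonincreasing probability density on $(0,1)$. By Khinchine's representation there is a random variable $T$ with values in $(0,1]$ such that, almost everywhere,

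$$k(u)=E\big[T^{-1}1\{u<T\}\big].\tag{3.4}$$

3.2. *Bounds for $\tau^2(G,F)$.*

LEMMA 3.1. *Under* (S) *and* (3.1), *$\tau^2(G,F)>1$.*

PROOF. Put $w(u)=(1-u)/h(u)$, $q(u)=2(1-u)$ and $\theta=ET\in(0,1]$. The function $w$ is nonincreasing by Lemma 1.1(ii) and bounded by (3.2). Since $\int_0^1q/w=2\int_0^1h=1$, the Schwarz inequality gives, for every function $p\ge0$,

$$\int_0^1pw\ge\Big(\int_0^1(pq)^{1/2}\Big)^2.\tag{3.5}$$

Apply Bessel's inequality to (3.3) with the orthonormal functions 1 and $3^{1/2}(2u-1)$. After a change in the order of integration we get

$$\tau^2(G,F)\ge a_0^2+3a_1^2,\qquad a_0=\int_0^1kw\,du,\quad a_1=\int_0^1ukw\,du.\tag{3.6}$$

We shall show that any shortfall of $a_0^2$ below 1 is made up by $3a_1^2$.

Consider $a_1$ first. By the monotonicity of $w$, and (3.5) with $p(u)=u$, we have for $0<t\le1$

$$t^{-2}\int_0^tuw(u)\,du=\int_0^1uw(tu)\,du\ge\int_0^1uw(u)\,du\ge2(\pi/8)^2.$$

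With (3.4) this gives

$$a_1\ge\pi^2\theta/32.\tag{3.7}$$

To bound $a_0$, let $p=\min\{2-\theta,\max(\theta,q)\}$. Since $p(u)+p(1-u)=2$, this is a probability density. For $0<t\le1$ we have

$$(1-u/t)_+\le1-(2-t)u\quad(u\le\tfrac12),\qquad(1-u/t)_+\le t(1-u)\quad(u\ge\tfrac12).$$

The first inequality follows from $1/t\ge2-t$. The second follows from the identity

$$t(1-u)-(1-u/t)=(1-t)\,[u(1+t)-t]/t.$$

Put $t=T$ and take expectations. By (3.4), $\int_u^1k=E(1-u/T)_+$. This is therefore at most $1-(2-\theta)u$ for $u\le\frac12$, and at most $\theta(1-u)$ for $u\ge\frac12$. Since $\theta\le p\le2-\theta$, in both cases

$$\int_u^1k\le\int_u^1p.$$

So $k$ is stochastically smaller than $p$. As $w$ is nonincreasing, (3.5) now gives

$$a_0\ge\int_0^1pw\ge(1-H/2)^2\ge1-H,\qquad H=\int_0^1(p^{1/2}-q^{1/2})^2.$$

The functions $p$ and $q$ differ only on the two end intervals of length $\theta/2$. Hence

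$$\begin{aligned}H&=\int_0^{\theta/2}\big[\theta^{1/2}-(2z)^{1/2}\big]^2dz+\int_0^{\theta/2}\big[(2-2z)^{1/2}-(2-\theta)^{1/2}\big]^2dz\\&\le\frac{\theta^2}{12}+\frac14\int_0^{\theta/2}(\theta-2z)^2\,dz=\frac{\theta^2}{12}+\frac{\theta^3}{24}\le\frac{\theta^2}8.\end{aligned}$$

Thus $a_0^2\ge1-\theta^2/4$. Together with (3.6) and (3.7) this yields

$$\tau^2(G,F)\ge1+\Big(\frac{3\pi^4}{1024}-\frac14\Big)\theta^2>1,$$

because $3\pi^4/1024=.285\ldots$. q.e.d.

LEMMA 3.2. *Under* (S) *and* (3.1), *$\tau^2(G,F)<4$.*

PROOF. By (3.4), $\varphi(u)=E[T^{-1}Q(\min(u,T))]$. By (3.2), $Q\le Q_1$, where

$$Q_1(u)=2u\quad(u\le\tfrac12),\qquad Q_1(u)=1-\log(2-2u)\quad(u\ge\tfrac12).$$

In view of Minkowski's inequality it suffices to show that

$$J(t)=\int_0^1Q_1^2(\min(u,t))\,du<4t^2,\qquad0<t\le1.$$

This is clear for $t\le\frac12$. On $[\frac12,1)$ we have $J'=2Q_1$, so $J$ is convex there. Direct integration gives $J(\frac12)=\frac23$ and $J(1)=\frac83$. Hence $J(t)\le4t-\frac43<4t^2$ on $[\frac12,1]$. q.e.d.

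3.3. *Bounds for* $\operatorname{ARE}(\Delta^*,\Delta^{**})$.

THEOREM 3.1. *Assume Model* III *with $F,G\in\mathfrak L$. Then for every $\lambda\in(0,1)$,*

$$\tfrac34<\operatorname{ARE}(\Delta^*,\Delta^{**})<3.$$

*For each $\lambda$ both constants are best possible, even among pairs with $G(x)=F(x/c)$.*

PROOF. Condition (S) holds, so (3.1) and Lemmas 3.1 and 3.2 give

$$\tfrac34\,\tau^2(F,F)<\tau^2(G,F)<3\,\tau^2(F,F).\tag{3.8}$$

The same is true with $F$ and $G$ interchanged, and the bounds follow from (1.5). The limit (1.6) equals $\frac34$ for the double exponential distribution and 3 for the rectangular distribution. q.e.d.

The quantity $\tau^2(G,F)$ is also the asymptotic variance of the one-sample $M$-estimate with score $G-\frac12$, and a rectangular $G$ gives Huber's estimate. So (3.8) shows that, at every symmetric log-concave density, Huber's estimate with any fixed tuning constant has efficiency between $\frac13$ and $\frac43$ relative to the one-sample Hodges–Lehmann estimate.

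**4. Unimodal distributions.** The following examples show that Theorems 2.3 and 3.1 have no counterpart, with any constants, for unimodal densities. All of them satisfy the regularity conditions of [9]. In each we let $\epsilon\to0$.

4.1. *An example in Model* II. Let

$$f(x)=(1-\epsilon)e^{-x}+\epsilon^{-2}1\{x<\epsilon^3\},\qquad x>0.$$

This density is nonincreasing, and $\int f^2\ge1/\epsilon$. The median of $f*f$ tends to $\mu$, and $f*f\le1$ on $(2\epsilon^3,\infty)$. Hence $B\le1$ for small $\epsilon$, and (1.3) gives $\operatorname{ARE}(\Delta^*,\Delta^{**})\le\epsilon^2$.

4.2. *Two examples in Model* III. First let $F(x)=(1-\epsilon)\Phi(x)+\epsilon\Phi(x/\epsilon^2)$ and $G(x)=F(x/c)$. Then $\int f^2$ stays bounded while $f(0)\to\infty$. By (1.6), the efficiency can be made arbitrarily small.

Next let

$$F(x)=(1-\epsilon)\Phi(x)+\epsilon\Phi(x/\epsilon^3),\qquad G(x)=(1-\epsilon^4)\Phi(x)+\epsilon^4\Phi(x/\epsilon^9).$$

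Both $\int f^2$ and $\int g^2$ tend to infinity, so the denominator of (1.5) tends to zero. On the other hand, $\int fg\le(2\pi)^{-1/2}+\epsilon^4\sup f$ stays bounded, and $F$ and $G$ tend to $\Phi$ in total variation. The numerator of (1.5) is therefore bounded away from zero, and the efficiency tends to infinity.

**5. Concluding remarks.** Table 1 gives, for each estimate, the infimum of its efficiency relative to the better of the two.

TABLE 1

*Guaranteed efficiency for log-concave densities, for any $\lambda$*

| Estimate | Model II | Model III |
|---|---|---|
| $\Delta^*$ | $.3696\ldots$ (exponential) | $3/4$ (double exponential, $c\to\infty$) |
| $\Delta^{**}$ | $1$ | $1/3$ (rectangular, $c\to\infty$) |

Under log-concavity, then, $\Delta^*$ has much the better guarantee when only symmetry can be trusted, while $\Delta^{**}$ is never worse when $F=G$. If it is not known which of the two models holds, the guarantees are close, and that of $\Delta^*$ is slightly the larger.
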